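\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hull}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tail}{tail}

\title{Disjunctive programming is optimal for bilinear programs\\ over every polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
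Disjunctive programming convexifies a bilinear program over polytopes $P$ and $Q$ by making one copy of $Q$ for each vertex of $P$. We prove that there is no polytope $P$ for which this can be substantially improved. For every $P$ with $m$ facets there is a $Q$ with $m^{O(1)}$ facets such that each linear formulation of the convex hull has at least as many inequalities as $P$ has vertices. The result extends to relaxations: replacing $P$ by an outer approximation with the fewest vertices is optimal, up to polynomial factors in size and accuracy. Semidefinite formulations can save at most a fixed power. Consequently, a family of polytopes admits compact convexifications of all its disjoint bilinear programs if and only if its members have polynomially many vertices. These bounds are unconditional. Under the randomized strong exponential time hypothesis, we also obtain matching bounds on running time for bilinear programming and concave minimization over any explicit sequence of polytopes with superpolynomial and regularly growing vertex counts.
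\end{abstract}

\section{Introduction}

We study the cost of convexifying the disjoint bilinear program
\[
(\mathrm{DBP})\qquad \min\{f(x,y)\mid x\in P,\ y\in Q\},
\]
where $P$ and $Q$ are polytopes and $f$ is \emph{bilinear}, by which we mean affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$. All objectives over $P\times Q$ are handled at once by the convex hull
\[
\Hull(P,Q)=\conv\{(x,y,xy^\intercal)\mid x\in P,\ y\in Q\}.
\]
Minimizing over $y$ first turns (DBP) into a concave minimization problem
\[
(\mathrm{CM})\qquad \min\{c(x)\mid x\in P\}.
\]
Dualizing the inner problem gives the adversarial problem of two-stage robust optimization with uncertainty set $P$ \cite{zhen}. Products of flows with points of a convex set also arise in motion planning and control \cite{marcucci}.

Let $N(P)$ be the number of vertices of $P$. Disjunctive programming (DP) \cite{balas} describes $\Hull(P,Q)$ with $N(P)$ copies of the constraints of $Q$. Since $N(P)$ may be exponential in the number of facets, several hierarchies have been developed that work with the inequalities of $P$ instead. They include the reformulation-linearization technique (RLT) \cite{sherali}, sums of squares \cite{kellner}, and decision rules \cite{zhen}. Our starting point is the work of Tawarmalani \cite{tawarmalani}, who applies DP to outer approximations of $P$ and strengthens the result using rational barycentric coordinates. That hierarchy reaches the hull, but its last level again has a block for every vertex of $P$. This raises the question of which polytopes allow something better. Is there any $P$ with many vertices whose structure yields a compact convexification for every $Q$? And if one accepts an error, can any scheme beat DP on a good outer approximation?

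Earlier results treat either one relaxation or one polytope. First-level RLT gives the hull exactly when $P$ or $Q$ is a simplex \cite{alpp}. The hierarchy that multiplies constraints of $P$ is exact at a fixed level, for all convex partners, exactly when $P$ is affinely a product of simplices \cite{amp}. These theorems do not restrict other formulations. When $P$ and $Q$ are cubes, $\Hull(P,Q)$ has the correlation polytope as a face, so it has no small linear \cite{fmptw,kw}, approximate \cite{bfps}, or semidefinite \cite{lrs} formulation. Such bounds pass to polytopes that project onto large cubes. By the Sauer--Shelah lemma \cite{sauer}, these include $0$-$1$ polytopes with many vertices, at the price of a logarithmic factor in the exponent; a similar use of that lemma appears in \cite{pss}. A general polytope with exponentially many vertices need not have such a projection (Example~\ref{ex:thin}).

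We answer both questions negatively, up to polynomial factors and separately for each polytope. Write $\xc_\eps$ for the least size of a linear relaxation with relative error $\eps$, and $N_\eps(P)$ for the least number of vertices of an outer approximation of $P$ with that error (Definition~\ref{def:relax}). Thus $N_0(P)=N(P)$. For every $Q$ with $M$ facets, DP gives
\begin{equation}\label{eq:upper}
\xc_\eps\Hull(P,Q)\le M\,N_\eps(P).
\end{equation}
Our main result, Theorem~\ref{thm:lp}, provides an absolute constant $C$ with the following property. For every $P$ with $m$ facets and every $\eps\in[0,1]$, some $Q$ with at most $m^C$ facets satisfies
\begin{equation}\label{eq:lower}
\xc_{\eps/m^C}\Hull(P,Q)\ge N_\eps(P).
\end{equation}
No integrality, conditioning, or nondegeneracy of $P$ is assumed. The bound covers every linear formulation, including those obtained by linearizing polynomial or rational product factors. For simple $P$ and $\eps=0$, we may take $Q$ to be a network flow polytope that depends only on the dimension and the number of facets of $P$. We prove similar statements for semidefinite formulations and for running time. In this sense the vertex count plays a role for (DBP) like the one that treewidth plays for constraint satisfaction \cite{marx}.

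\paragraph{Notation:} All polytopes have positive dimension, and $P\subseteq\R^n$ is full-dimensional. Unless stated otherwise, $P=\{x\mid \ell_i(x)\ge0,\ i=1,\ldots,m\}$, with one affine function $\ell_i$ per facet. The tight set of a vertex $v$ is $T(v)=\{i\mid\ell_i(v)=0\}$. We write $\osc u=\max_Pu-\min_Pu$. Constants in $O(\cdot)$ are absolute. Table~\ref{tab:notation} collects the recurring symbols.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\Hull(P,Q)$ & Convex hull of the points $(x,y,xy^\intercal)$\\
$\xc_\eps$, $\sxc_\eps$ & Least size of a linear, semidefinite $\eps$-relaxation\\
$N_\eps(P)$ & Least number of vertices of an $\eps$-relaxation of $P$\\
$t(x)$ & Sign vector of the affine functions $g_1,\ldots,g_k$ at $x$\\
$\T$ & Set of $\Lambda$-exposed sign vectors; see Definition~\ref{def:exposed}\\
\hline
\end{tabular}
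\caption{Recurring notation}\label{tab:notation}
\end{table}

\section{A Roadmap}

The proof extracts discrete information from an arbitrary polytope, recodes it using the variables $y$, and then applies a lower bound on nonnegative rank.

\paragraph{From outer approximations to sign vectors:} In Section~\ref{sec:signs} we cut $P$ by $m$ hyperplanes. We count the cells that contain a cap of $P$ whose depth is not too small. Theorem~\ref{thm:signs} shows that suitable hyperplanes produce at least $N_\eps(P)/(m+1)$ such cells. Otherwise, one point from each cell, over a few random choices of the hyperplanes, would give an approximation of $P$ with too few vertices.

\paragraph{From sign vectors to circuits:} The affine functions that are at most $1$ on $P$ and lie below a given affine function on $P$ have a small description, by Farkas' lemma. Letting $y$ choose such a function lets a bilinear objective test on which side of a hyperplane $x$ lies. The test is exact at the tips of the caps. Section~\ref{sec:circuits} combines these tests to evaluate Boolean circuits on the sign vector of $x$.

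\paragraph{From circuits to linear formulations:} We know nothing about the sign vectors except their number. In Section~\ref{sec:lp} we therefore recode them as sets with small pairwise intersections. Lemma~\ref{lem:design} shows that the unique disjointness matrix of \emph{any} such family has almost full nonnegative rank, even after a small shift. This is why \eqref{eq:lower} loses nothing in the exponent.

\paragraph{Other models:} Section~\ref{sec:other} replaces the code by a hash function. This gives the bounds for semidefinite formulations and for algorithms.

\section{Preliminaries: Disjunctive Programming and Factorizations}\label{sec:prelim}

A \emph{linear formulation} of size $r$ expresses a set as an affine image of a polyhedron described by $r$ inequalities and any number of equations. A \emph{semidefinite formulation} of size $r$ uses one linear matrix inequality of order $r$ in place of the inequalities.

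\begin{definition}\label{def:relax}
A convex set $R$ is an \emph{$\eps$-relaxation} of a polytope $X$ if
\[
X\subseteq R\subseteq X+\eps(X-X).
\]
We denote by $\xc_\eps X$ and $\sxc_\eps X$ the least sizes of linear and semidefinite formulations of an $\eps$-relaxation. We denote by $N_\eps(X)$ the least number of vertices of a polytope that is an $\eps$-relaxation.
\end{definition}

The second inclusion says that the relaxation gap of each linear objective is at most $\eps$ times its range over $X$. The following bound comes from the basic relaxation of \cite{tawarmalani}, applied to the best outer approximation.

\begin{proposition}\label{prop:upper}
Inequality \eqref{eq:upper} holds for every polytope $Q$ with $M$ facets.
\end{proposition}
\begin{proof}
Let $P'$ be an $\eps$-relaxation of $P$ with vertices $v_1,\ldots,v_N$. Then
\[
\Hull(P',Q)=\Bigl\{\sum_j\bigl(\lambda_jv_j,\ y^j,\ v_j(y^j)^\intercal\bigr)\Bigm| \sum_j\lambda_j=1,\ \lambda_j\ge0,\ y^j\in\lambda_jQ\Bigr\}.
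\]
This needs $NM$ inequalities, because the cone over $Q$ has $M$ facets. The map $x\mapsto(x,y,xy^\intercal)$ is affine for fixed $y$. Hence $\Hull(P',Q)$ is an $\eps$-relaxation of $\Hull(P,Q)$.
\end{proof}

\begin{example}\label{ex:thin}
Let $P=\{x\ge0\mid x_i+\frac12\sum_{j<i}x_j\le1,\ i=1,\ldots,n\}$. Each subset of the coordinates is the support of exactly one vertex, whose nonzero entries are $1,\frac12,\frac14,\ldots$ in order. Thus $N(P)=2^n$. Let $P_j$ be the convex hull of the vertices with at most $j$ nonzero entries. Then $P_j+2^{1-j}\conv\{0,e_1,\ldots,e_n\}$ is a $2^{1-j}$-relaxation of $P$ with at most $(n+1)^{j+1}$ vertices. So $N_\eps(P)$ is polynomial in $n$ for each fixed $\eps>0$.

In contrast, a $1$-relaxation of $[-1,1]^d$ lies in $[-3,3]^d$ and has, for each $c\in\{\pm1\}^d$, a vertex $z$ with $c^\intercal z\ge d$. By Hoeffding's inequality it has at least $e^{d/18}$ vertices. Since $N_1$ does not increase under affine maps, $P$ projects onto no cube of dimension greater than $36\ln(n+1)$. Nevertheless, \eqref{eq:lower} shows that exact convexification over $P$ can require $2^n$ inequalities.
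\end{example}

The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its \emph{psd rank} is the least $r$ for which its entries can be written as $\langle X_a,Y_b\rangle$ with positive semidefinite matrices of order $r$. We need the following standard form of Yannakakis' argument \cite{yannakakis,gpt,bfps}.

\begin{lemma}\label{lem:factor}
Let $F_a$ be finitely many bilinear functions with $0\le F_a\le Z$ on $P\times Q$, and let $p_b$ be finitely many points of $P\times Q$. If $\xi\ge\delta Z$, then the matrix $(F_a(p_b)+\xi)$ has nonnegative rank at most $1+\xc_\delta\Hull(P,Q)$ and psd rank at most $1+\sxc_\delta\Hull(P,Q)$.
\end{lemma}
\begin{proof}
Regard $F_a+\xi$ as an affine function of $(x,y,xy^\intercal)$. It is nonnegative on every $\delta$-relaxation. On a linear formulation, Farkas' lemma writes it as a nonnegative combination of $1$ and the slacks. Evaluating at a fixed lift of each $p_b$ gives the factorization. For a semidefinite formulation, first restrict to the smallest face of the semidefinite cone containing all feasible slack matrices. Slater's condition then holds, and conic duality replaces Farkas' lemma.
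\end{proof}

\section{Exposed sign vectors and outer approximations}\label{sec:signs}

Let $g_1,\ldots,g_k$ be affine functions on $\R^n$. Define $t(x)\in\{\pm1\}^k$ by $t_i(x)=1$ if $g_i(x)\ge0$ and $t_i(x)=-1$ otherwise.

\begin{definition}\label{def:exposed}
Let $\Lambda\ge1$. A vector $t\in\{\pm1\}^k$ is \emph{$\Lambda$-exposed} if there is an affine function $h^t$ such that
\[
\max_Ph^t=1,\qquad\text{and}\qquad 1-\Lambda\le h^t\le t_ig_i\ \text{ on $P$ for all $i$}.
\]
We write $\T$ for the set of these vectors. For $t\in\T$ we fix such an $h^t$ and a point $x^t\in P$ with $h^t(x^t)=1$.
\end{definition}

Every point of the cap $\{x\in P\mid h^t(x)>0\}$ has sign vector $t$. In particular, $t(x^t)=t$. If $\Lambda$ may be large, each vertex can be given its own sign vector.

\begin{proposition}\label{prop:exact}
Let $\sigma>0$ be a lower bound on the positive values of the $\ell_i$ at vertices of $P$, and let $L$ be an upper bound on the $\ell_i$ over $P$. For $g_i=1-2\ell_i/\sigma$, $i=1,\ldots,m$, the vertices have distinct sign vectors, all of which are $\Lambda$-exposed with $\Lambda=3mL^2/\sigma^2$.
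\end{proposition}
\begin{proof}
At a vertex $v$ we have $g_i(v)=1$ for $i\in T(v)$ and $g_i(v)\le-1$ otherwise. So $t=t(v)$ determines $T(v)$, and hence $v$. Put $h=1-3L\sigma^{-2}\sum_{i\in T(v)}\ell_i$. Then $1-\Lambda\le h\le1$ on $P$ and $h(v)=1\le t_ig_i(v)$. At any other vertex $v'$, some constraint of $T(v)$ is slack, so
\[
h(v')\le1-3L/\sigma\le-2L/\sigma\le t_ig_i(v').
\]
Thus $h\le t_ig_i$ on $P$.
\end{proof}

For relaxations, $\Lambda$ must be bounded independently of the conditioning of $P$. We place the hyperplanes at random and use the argument behind the isolation lemma \cite{mvv,beier}.

\begin{lemma}\label{lem:isolate}
Let $u,u_1,\ldots,u_k$ be affine functions. Choose $\theta_1,\ldots,\theta_k$ independently, each uniformly from an interval of length $\rho$. Put $\tau=\rho/(4k)$ and $g_i=(\theta_i-u_i)/\tau$, and let $\Lambda\ge1$ satisfy $\Lambda\tau\ge\osc u+\sum_i\osc u_i$. With probability at least $1/2$, the function
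\[
\Psi(x)=u(x)+\sum_{i=1}^k\min\{u_i(x),\theta_i\}
\]
has a minimizer over $P$ whose sign vector is $\Lambda$-exposed.
\end{lemma}
\begin{proof}
For $t\in\{\pm1\}^k$, let
\[
G_t=u+\sum_{i:\,t_i=1}u_i+\sum_{i:\,t_i=-1}\theta_i,\qquad V(t)=\min_PG_t.
\]
Then $\Psi=\min_tG_t$. Fix $i$ and all thresholds other than $\theta_i$. The difference
\[
\min_{t:\,t_i=-1}V(t)-\min_{t:\,t_i=1}V(t)
\]
is $\theta_i$ plus a constant. It therefore lies in $(-\tau,\tau)$ with probability at most $2\tau/\rho=1/(2k)$. With probability at least $1/2$ this occurs for no $i$. In that case a minimizer $t$ of $V$ satisfies $V(t')\ge V(t)+\tau$ for all $t'\ne t$.

Put $h=1-(G_t-V(t))/\tau$. Its maximum over $P$ is $1$, and its minimum is at least $1-\Lambda$. If $t'$ differs from $t$ only in position $i$, then on $P$
\[
G_t+\tau t_ig_i=G_{t'}\ge V(t)+\tau,
\]
which is the inequality $h\le t_ig_i$. So $t$ is $\Lambda$-exposed. A maximizer of $h$ has sign vector $t$ and minimizes $\Psi$.
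\end{proof}

\begin{theorem}\label{thm:signs}
Let $0<\eps\le1$. There are affine functions $g_1,\ldots,g_k$ with $|\T|\ge N_\eps(P)/(k+1)$, for either of the following choices of parameters:
\begin{enumerate}
\item[(a)] $k=m$ and $\Lambda=48m^4/\eps$;
\item[(b)] $k=O(n^3/\eps)$ and $\Lambda=16k^4$, regardless of the number of facets.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta=\eps/(1+\eps)\ge\eps/2$. Suppose that $o\in P$ and that a finite set $X\subseteq P$ satisfies
\begin{equation}\label{eq:inner}
\min_Xc-\min_Pc\le\eta\bigl(c(o)-\min_Pc\bigr)\qquad\text{for every linear function }c.
\end{equation}
By separation, $(1-\eta)P+\eta o\subseteq\conv X$. Hence $o+(1+\eps)(\conv X-o)$ is an $\eps$-relaxation of $P$, and $|X|\ge N_\eps(P)$.

In each case below we specify $u_1,\ldots,u_k$, the intervals for the thresholds, and a list of at most $2^k$ functions $u$. Draw $k+1$ independent threshold vectors. For a given $u$, the conclusion of Lemma~\ref{lem:isolate} fails for all draws with probability at most $2^{-k-1}$. We may thus fix draws such that it holds at least once for every $u$ in the list. The functions $g_i$ depend on the draw but not on $u$. Let $X$ consist of the points $x^t$, over all draws and all their $\Lambda$-exposed vectors $t$. It suffices to verify \eqref{eq:inner}, since some draw then contributes at least $N_\eps(P)/(k+1)$ points.

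\smallskip\noindent\textbf{Case (a).} Let $o$ be the average of $m$ points that maximize $\ell_1,\ldots,\ell_m$ over $P$. Scale the constraints so that $\ell_i(o)=1$. Then $0\le\ell_i\le m$ on $P$. Take $u_i=\ell_i$ and $\theta_i\in[\eta/2,\eta]$, so that $\tau=\eta/(8m)$. The list contains $u=2m\sum_{i\in T(v)}\ell_i$ for each vertex $v$. The requirement on $\Lambda$ holds because $(2m^3+m^2)/\tau\le48m^4/\eps$.

Fix $v$, a successful draw for it, and the minimizer $x$ from Lemma~\ref{lem:isolate}. All terms of $\Psi$ are nonnegative and $\Psi(x)\le\Psi(v)\le m\eta$. So $\ell_i(x)\le\eta/2\le\theta_i$ for $i\in T(v)$. The point $p\in X$ with the same sign vector as $x$ therefore satisfies $\ell_i(p)\le\theta_i\le\eta$ for these $i$. If $c$ is minimized at $v$, then $c-c(v)=\sum_{i\in T(v)}\lambda_i\ell_i$ for some $\lambda\ge0$. Consequently,
\[
c(p)-c(v)\le\eta\sum_i\lambda_i=\eta\bigl(c(o)-c(v)\bigr).
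\]

\noindent\textbf{Case (b).} Choose coordinates in which $\conv\{0,e_1,\ldots,e_n\}$ is a simplex of maximum volume in $P$. Then $P\subseteq[-1,1]^n$. Moreover, $P$ contains the $\ell_\infty$-ball of radius $1/(n(n+1))$ around the centroid $o$ of this simplex. Let $1/\rho=\lceil6n(n+1)/\eta\rceil$ and divide $[-1,1]$ into intervals of length $\rho$. For each coordinate and each interval, take that coordinate as a function $u_i$ and draw $\theta_i$ from that interval. This gives $k=2n/\rho$. Points of $P$ with equal sign vectors are at $\ell_\infty$-distance at most $2\rho$.

The list contains $u=(k/\rho)c'$ for each $c'$ in a $\rho$-net, in the $\ell_1$-norm, of the unit $\ell_1$-sphere. Such a net exists with at most $(3/\rho)^n\le2^k$ elements. The requirement on $\Lambda$ holds because $(2k/\rho+2k)\,4k/\rho\le16k^4$. Since $\osc(\Psi-u)\le2k$, a minimizer of $\Psi$ minimizes $c'$ to within $2\rho$. Hence some $p\in X$ minimizes $c'$ to within $4\rho$. For any $c$ with $\|c\|_1=1$ we conclude that
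\[
\min_Xc-\min_Pc\le6\rho\le\frac{\eta}{n(n+1)}\le\eta\bigl(c(o)-\min_Pc\bigr).\qedhere
\]
\end{proof}

\section{Evaluating circuits with bilinear functions}\label{sec:circuits}

Fix $g_1,\ldots,g_k$ and $\Lambda$. In this section we only assume that $P$ is an affine image of a full-dimensional polytope $\{\ell_1\ge0,\ldots,\ell_m\ge0\}$ with $m$ facets. An affine function $h$ is nonnegative on $P$ exactly when its pullback equals $\lambda_0+\sum_i\lambda_i\ell_i$ for some $\lambda\ge0$. We can thus impose ``$h\ge0$ on $P$'' on the coefficients of $h$ with $m+1$ inequalities. Evaluation at an interior point shows that the multipliers are bounded when $h$ is bounded.

A \emph{circuit} has inputs among the $2k$ literals $[t_i=\omega]$, $\omega\in\{\pm1\}$, AND gates with two incoming wires, and OR gates with any number of incoming wires. Its \emph{size} is the number of nodes and wires. The \emph{degree} of a literal or an empty OR gate is $1$. Degrees add at AND gates, and the other OR gates take the maximum. The degree of the circuit is that of its output node. By De Morgan's laws, any Boolean circuit can be put into this form with a constant-factor increase in size.

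The polytope in the next lemma treats the gates as in polyhedral formulations of dynamic programs \cite{mrc} and of monotone neural networks \cite{hertrich}. What makes it applicable to arbitrary $P$ is the treatment of the literals.

\begin{lemma}\label{lem:circuit}
Let $\Gamma:\{\pm1\}^k\to\{0,1\}$ have a circuit of size $S$ and degree $\Delta$. There are a polytope $Q_\Gamma$, described by equations and $O(S+km)$ inequalities, and a bilinear function $f_\Gamma$ such that:
\begin{enumerate}
\item[(i)] $0\in Q_\Gamma$ and $f_\Gamma(\cdot,0)=0$;
\item[(ii)] $1-\Delta\Lambda\le f_\Gamma(x,y)\le\Gamma(t(x))$ for all $(x,y)\in P\times Q_\Gamma$;
\item[(iii)] for each $t\in\T$, some $y\in Q_\Gamma$ satisfies $f_\Gamma(x^t,y)=\Gamma(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce variables $\pi_u\ge0$ for the nodes and $\pi_e\ge0$ for the wires. At the output require $\pi_u\le1$, and at every other node require
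\begin{equation}\label{eq:supply}
\pi_u\le\sum_{e:\,\tail(e)=u}\pi_e.
\end{equation}
At an OR gate $u$, the incoming wire variables must sum to $\pi_u$. At an AND gate $u$, both must equal $\pi_u$. At a literal $u=[t_i=\omega]$, introduce the coefficients of an affine function $h_u$ and require
\begin{equation}\label{eq:literal}
(1-\Lambda)\pi_u\le h_u\le\pi_u\quad\text{and}\quad h_u\le\pi_u\omega g_i\qquad\text{on }P.
\end{equation}
Let $y$ collect these variables and the multipliers that model \eqref{eq:literal}. The feasible set $Q_\Gamma$ is bounded and has the stated number of inequalities. Define
\[
f_\Gamma(x,y)=\sum_{u\text{ literal}}h_u(x)-\sum_{u\text{ AND}}\pi_u.
\]
Property (i) is immediate. For any numbers $\gamma_u$ attached to the nodes,
\begin{equation}\label{eq:potential}
f_\Gamma(x,y)=\sum_uE_u-\sum_e\pi_e\gamma_{\tail(e)},
\end{equation}
where
\[
E_u=\begin{cases}
h_u(x)&\text{if $u$ is a literal},\\
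\sum_{e\text{ into }u}\pi_e\gamma_{\tail(e)}&\text{if $u$ is an OR gate},\\
\pi_u(\gamma_{u'}+\gamma_{u''}-1)&\text{if $u$ is the AND of $u'$ and $u''$}.
\end{cases}
\]

First let $\gamma_u\in\{0,1\}$ be the value of $u$ on input $t(x)$. Then $E_u\le\pi_u\gamma_u$ at every node. For a false literal this follows from \eqref{eq:literal} and $\omega g_i(x)\le0$, and the other cases are clear. Since $\gamma\ge0$, \eqref{eq:supply} and \eqref{eq:potential} give the upper bound in (ii). Next let $\gamma_u=1-\Lambda\deg(u)$. Then $E_u\ge\pi_u\gamma_u$ at every node. Since now $\gamma\le0$, the same two relations give the lower bound.

For (iii), take $y=0$ if $\Gamma(t)=0$. Otherwise set $\pi_u=1$ at the output and work towards the literals, making \eqref{eq:supply} tight. At each true OR gate, put all the weight on one wire from a true node. Only true nodes receive positive weight. The choice $h_u=\pi_uh^t$ then satisfies \eqref{eq:literal}. At $x=x^t$, every inequality used for the upper bound holds with equality.
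\end{proof}

\begin{proposition}\label{prop:transfer}
Suppose that $\Gamma_1,\ldots,\Gamma_J$ and their negations have circuits of size at most $S$ and degree at most $\Delta$. There are a polytope $Q_0$ with $O(J(S+km))$ facets and points $y^t\in Q_0$, $t\in\T$, with the following property. Whenever $\Phi=c_0+\sum_jc_j\Gamma_j$ is nonnegative on $\{\pm1\}^k$, some bilinear function $F$ satisfies
\[
0\le F\le\Delta\Lambda\sum_{j=0}^J|c_j|\ \text{ on }P\times Q_0,\qquad F(x^t,y^t)=\Phi(t)\ \text{ for all }t\in\T.
\]
\end{proposition}
\begin{proof}
Let $Q_0$ be the product of all the polytopes $Q_{\Gamma_j}$ and $Q_{1-\Gamma_j}$. Choose each component of $y^t$ by Lemma~\ref{lem:circuit}(iii). Set
\[
F=c_0+\sum_{j\ge1:\,c_j<0}c_jf_{\Gamma_j}+\sum_{j\ge1:\,c_j>0}c_j\bigl(1-f_{1-\Gamma_j}\bigr).
\]
Lemma~\ref{lem:circuit}(ii) gives the upper bound on $F$, and also $F(x,y)\ge\Phi(t(x))\ge0$. At $(x^t,y^t)$ we have $F=\Phi(t)$.
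\end{proof}

\begin{remark}\label{rmk:mod}
Let $q$ be an odd prime and regard $\{\pm1\}^k$ as a subset of $\F_q^k$. For an affine map $\psi:\F_q^k\to\F_q^2$ and $z\in\F_q^2$, the function $[\psi(t)=z]$ and its negation have circuits of size $O(kq^2)$ and degree at most $k$. Indeed, use one node for each $i$ and each value of the partial sum involving $t_1,\ldots,t_i$. For $i>1$ this node is an OR of two ANDs, each joining a node for $i-1$ with a literal.
\end{remark}

\section{Lower bounds for linear formulations}\label{sec:lp}

The matrix $(|a\cap b|-1)^2$ underlies the lower bounds of \cite{fmptw,bfps,kw}. We restrict its columns to a design in the sense of Nisan and Wigderson \cite{nw}. The proof below is a corruption argument \cite{razborov} in the hyperplane separation form used in \cite{rothvoss}, and its counting step is in the spirit of \cite{kw}. Polytopes with at most $N$ vertices, dimension $N^{o(1)}$, and extension complexity $N^{1-o(1)}$ were constructed in \cite{ksz}. We need a bound that loses only a polylogarithmic factor, tolerates a shift, and passes to subfamilies.

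\begin{lemma}\label{lem:design}
Let $\B$ be a family of $B\ge1$ subsets of a finite set $\Omega$, each of size $w$, any two of which share at most $d\ge1$ elements. Let $K$ be an integer with $2^K\ge2B^2$ and $w\ge2dK$. If $0\le\xi\le1/(8K)$, then the matrix
\[
A(a,b)=(|a\cap b|-1)^2+\xi,\qquad a\subseteq\Omega,\ b\in\B,
\]
has nonnegative rank at least $B/(30w^2K)$.
\end{lemma}
\begin{proof}
Choose $a$ by including each element independently with probability $2/(w+2)$, and let $\mu$ be its distribution. Adding one element to $a$ multiplies $\mu(a)$ by $2/w$. For each $b\in\B$,
\[
\Pr[a\cap b=\emptyset]=p_0:=(1+2/w)^{-w}\ge e^{-2},\qquad\Pr[|a\cap b|=1]=2p_0.
\]
For a subfamily $\B'\subseteq\B$, let $D(a)$ count the members of $\B'$ disjoint from $a$, and let $U(a)$ count those that meet $a$ in exactly one element. We first prove that
\begin{equation}\label{eq:rare}
\Pr[U(a)=0,\ D(a)\ge K]\le2^{-K}.
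\end{equation}
For each $a$ in this event, fix $K$ members $b_1,\ldots,b_K$ of $\B'$ disjoint from $a$. Each has at least $w-dK\ge w/2$ elements that belong to none of the other $K-1$. Let $X$ consist of at most one such element from each $b_j$. We claim that
\[
X=\{e\mid b\cap(a\cup X)=\{e\}\text{ for some }b\in\B'\}.
\]
An element chosen from $b_j$ belongs to the right-hand side, as witnessed by $b_j$. An element of $a$ does not, because $U(a)=0$. So $a\cup X$ determines both $X$ and $a$. The sets $a\cup X$ arising from one $a$ have total probability at least
\[
\mu(a)\Bigl(1+\frac w2\cdot\frac2w\Bigr)^K=2^K\mu(a).
\]
Summing over $a$ proves \eqref{eq:rare}.

Next we prove that
\begin{equation}\label{eq:corrupt}
\E\max\{0,\ D(a)-2KU(a)\}\le K+1.
\end{equation}
Call $a$ \emph{exceptional} if $D(a)\ge K$ and $D(a)\ge2KU(a)$. For other sets $a$, the quantity inside the expectation is at most $K$. Order $\B'$ uniformly at random. For an exceptional $a$, consider the first $K$ members that meet $a$ in at most one element. The probability that one of them meets $a$ is at most $KU(a)/(D(a)+U(a))\le1/2$. So, with probability at least $1/2$, the set $a$ lies in the event of \eqref{eq:rare} for some initial segment of the order. Each order has at most $B$ nonempty initial segments. Hence the exceptional sets have total probability at most $2B\cdot2^{-K}\le1/B$. As $D(a)\le B$, this proves \eqref{eq:corrupt}.

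Define a linear functional on matrices by
\[
W(Y)=\sum_{b\in\B}\E\Bigl[\bigl([a\cap b=\emptyset]-2K\,[|a\cap b|=1]\bigr)Y(a,b)\Bigr].
\]
Then $W(A)=Bp_0(1+\xi-4K\xi)\ge B/(2e^2)$. Let $Y(a,b)=\alpha(a)\beta(b)$ be a term in a nonnegative factorization of $A$. The entries of $A$ are at most $w^2$, so after scaling $0\le\beta\le1$ and $0\le\alpha\le w^2$. The vector $\beta$ is a convex combination of indicators of subfamilies. Thus \eqref{eq:corrupt} gives $W(Y)\le w^2(K+1)\le2w^2K$. The number of terms is at least $B/(4e^2w^2K)$, and $4e^2<30$.
\end{proof}

We can now prove the main result. The case $s=1$ is \eqref{eq:lower}. Larger values of $s$ show that the factor $M$ in \eqref{eq:upper} is needed as well.

\begin{theorem}\label{thm:lp}
There is an absolute constant $C$ for which the following holds. Let $P$ have $m$ facets, let $0\le\eps\le1$, let $s\ge1$ be an integer, and put $r=m+\lceil\log_2s\rceil$. Then some polytope $Q$ with at most $s\,r^C$ facets satisfies
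\[
\xc_{\eps/r^C}\Hull(P,Q)\ge s\,N_\eps(P).
\]
For $\eps>0$, the conclusion also holds when $P$ is only an affine image of a polytope with $m$ facets, provided that we take $r=\lceil m/\eps\rceil+\lceil\log_2s\rceil$.
\end{theorem}
\begin{proof}
Choose $g_1,\ldots,g_k$ and $\Lambda$ by Proposition~\ref{prop:exact} if $\eps=0$, and by Theorem~\ref{thm:signs}(a) otherwise. For the last assertion, use Theorem~\ref{thm:signs}(b) and run the proof with $\max\{m,k\}=O(m^3/\eps)$ in place of $m$, which only changes $C$. In all cases $k\le m$ and $|\T|\ge N_\eps(P)/(m+1)$. If $\eps>0$, then also $\Lambda\le48m^4/\eps$.

Let $K=100r$ and choose a prime $q$ with $2mK\le q\le4mK$. To $t\in\{\pm1\}^k$ associate the graph of a polynomial,
\[
b(t)=\Bigl\{\Bigl(z,\ \sum_{i=1}^kt_iz^{i-1}\Bigr)\Bigm| z\in\F_q\Bigr\}\subseteq\F_q^2.
\]
Each graph has $q$ elements, and graphs of distinct vectors share fewer than $m$. For $e,e'\in\F_q^2$, let $\Gamma_{ee'}(t)=[e,e'\in b(t)]$. These $q^4$ functions are of the type in Remark~\ref{rmk:mod}. For $a\subseteq\F_q^2$,
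\[
(|a\cap b(t)|-1)^2=1-\sum_{e\in a}\Gamma_{ee}(t)+\sum_{e,e'\in a,\ e\ne e'}\Gamma_{ee'}(t).
\]
Proposition~\ref{prop:transfer} gives a polytope $Q_0$ with $r^{O(1)}$ facets and bilinear functions $F_a$ such that
\[
0\le F_a\le Z:=2q^4m\Lambda,\qquad F_a(x^t,y^t)=(|a\cap b(t)|-1)^2\quad(t\in\T).
\]

Put $s'=60s(m+1)q^2K$, and let $Q$ be the join of $s'$ copies of $Q_0$:
\[
Q=\Bigl\{(\lambda_j,y_j)_{j=1}^{s'}\Bigm|\sum_j\lambda_j=1,\ \lambda_j\ge0,\ y_j\in\lambda_jQ_0\Bigr\}.
\]
It has at most $s\,r^{O(1)}$ facets. Let $\Omega=\{1,\ldots,s'\}\times\F_q^2$. For $a\subseteq\Omega$ with slices $a_1,\ldots,a_{s'}$, consider $\sum_j\lambda_jF_{a_j}(x,y_j/\lambda_j)$, where terms with $\lambda_j=0$ vanish. This function is bilinear and takes values in $[0,Z]$ on $P\times Q$. At the point with $x=x^t$, $\lambda_j=1$, and $y_j=y^t$, it equals $(|a\cap b|-1)^2$ for $b=\{j\}\times b(t)$.

We apply Lemma~\ref{lem:design} to these $B=s'|\T|$ sets $b$, with $w=q$, $d=m$, and $\xi=1/(8K)$. Since $s\,2^m\le2^r$, we have $B\le1920K^62^r$. This implies $2B^2\le2^K$, because $K=100r$ and $r\ge2$. The nonnegative rank is therefore at least
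\[
\frac{s'|\T|}{30q^2K}=2s(m+1)|\T|\ge2sN_\eps(P).
\]
For $C$ large enough, $\delta=\eps/r^C$ satisfies $\delta Z\le\xi$. By Lemma~\ref{lem:factor},
\[
\xc_\delta\Hull(P,Q)\ge2sN_\eps(P)-1\ge sN_\eps(P).\qedhere
\]
\end{proof}

The constraints \eqref{eq:literal} make $Q$ depend on $P$. For simple polytopes this dependence can be removed, and $Q$ can be taken from familiar classes.

\begin{proposition}\label{prop:simple}
Let $P\subseteq\R^n$ be simple, with $m$ facets.
\begin{enumerate}
\item[(a)] There is an acyclic network with $m^{O(1)}$ arcs, depending only on $m$ and $n$, whose polytope $Q$ of unit source--sink flows satisfies $\xc_0\Hull(P,Q)\ge N(P)$.
\item[(b)] The box $Q=[0,1]^{m\times m}$ satisfies $\xc_0\Hull(P,Q)\ge(3/2)^{\log N(P)/\log(m+1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use the sign vectors of the vertices and the number $\sigma$ from Proposition~\ref{prop:exact}.

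(a) When $\eps=0$, the proof of Theorem~\ref{thm:lp} needs only the property
\begin{equation}\label{eq:vertexvalue}
\max_{y\in Q_\Gamma}f_\Gamma(v,y)=\Gamma(t(v))\qquad\text{for all vertices $v$ of $P$},
\end{equation}
for the functions $\Gamma$ of Remark~\ref{rmk:mod}. Indeed, nonnegativity of a bilinear function can be checked with $x$ at vertices, and the value of $Z$ is irrelevant. Build a layered network that reads $t_1,\ldots,t_m$ and records the partial sum in $\F_q^2$ and the number of entries $+1$. Let its source--sink paths correspond to the vectors $t$ with $\Gamma(t)=1$ and exactly $n$ entries $+1$. Add a direct arc from source to sink. Let $y_0$ be the flow on this arc and $y_i^+$ the total flow on arcs that set $t_i=1$. Define
\[
f_\Gamma(x,y)=1-y_0-\sigma^{-1}\sum_iy_i^+\ell_i(x).
\]
A vertex $v$ lies on exactly $n$ facets. So the path for $t$ has value $1$ if $t=t(v)$ and value at most $0$ otherwise, while the direct arc has value $0$. This proves \eqref{eq:vertexvalue}. Products and joins of flow polytopes are obtained by connecting the networks in series and in parallel.

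(b) Let $\chi(v)\in\{0,1\}^m$ be the indicator of $T(v)$. Map $\Hull(P,Q)$ linearly by $z_{ij}=y_{ij}\bigl(1-(\ell_i(x)+\ell_j(x))/\sigma\bigr)$. At a vertex $x=v$ we have $z\le\chi(v)\chi(v)^\intercal$ entrywise, with equality for some $y$. Hence $\sum_{i,j}z_{ij}\le n^2$ defines the face $\conv\{\chi(v)\chi(v)^\intercal\}$ of the image. By the Sauer--Shelah lemma \cite{sauer}, the vectors $\chi(v)$ take all $2^d$ values on some set of $d\ge\log N(P)/\log(m+1)$ coordinates. The face thus projects onto $\conv\{\chi\chi^\intercal\mid\chi\in\{0,1\}^d\}$, whose linear formulations have size at least $(3/2)^d$ \cite{kw}.
\end{proof}

\section{Semidefinite formulations and algorithms}\label{sec:other}

The matrix of Lemma~\ref{lem:design} has small psd rank, so semidefinite formulations call for a different one. We use two results of Lee, Raghavendra, and Steurer. Expectations here are uniform over $\{0,1\}^w$. A function $\nu$ is a \emph{degree-$d$ pseudo-density} if $\E\nu=1$ and $\E[\nu p^2]\ge0$ for all polynomials $p$ of degree at most $d/2$. For $\varphi:\{0,1\}^w\to[0,1]$ and $q\ge2w$, let $A^\varphi_q(I,a)=\varphi(a_I)$, where $I$ ranges over the $w$-subsets of $\{1,\ldots,q\}$ and $a$ over $\{0,1\}^q$. If $\nu$ is a degree-$d$ pseudo-density with $\E[\nu\varphi]<-\kappa$, where $0<\kappa\le1$, then $A_q^\varphi$ has psd rank at least
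\begin{equation}\label{eq:lrs}
\left(\frac{c\,\kappa q}{dw^2\|\nu\|_\infty\log q}\right)^{d/4}\left(\frac{\kappa}{\|\nu\|_\infty}\right)^{3/2}\sqrt{\E\varphi},
\end{equation}
for an absolute constant $c>0$ \cite[Theorem~3.8]{lrs}. For odd $w\ge3$, there is a degree-$w$ pseudo-density with $\|\nu\|_\infty\le w^{3/2}$ and $\E[\nu(z)(\sum_iz_i-w/2)^2]=0$ \cite[Theorem~5.3]{lrs}. This pseudo-density comes from Grigoriev's knapsack bound \cite{grigoriev}.

\begin{theorem}\label{thm:sdp}
There is an absolute constant $C$ such that, for every $P$ with $m$ facets and every $0\le\eps\le1$, some polytope $Q$ with at most $m^C$ facets satisfies
\[
\sxc_{\eps/m^C}\Hull(P,Q)\ge N_\eps(P)^{1/16}/m^C.
\]
\end{theorem}
\begin{proof}
For odd $w\ge3$, let $\varphi(z)=\bigl((\sum_iz_i-w/2)^2-1/8\bigr)/w^2$. Apply \eqref{eq:lrs} with $d=w$ and $\kappa=1/(10w^2)$. If $q\ge w^{14}$ and $q$ exceeds an absolute constant $q_0$, the first fraction is at least $q^{1/2}$ and the last two factors have product at least $1/q$. So $A_q^\varphi$ has psd rank at least $q^{w/8-1}$.

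Take $\T\subseteq\{\pm1\}^m$ and $\Lambda$ from Proposition~\ref{prop:exact} or Theorem~\ref{thm:signs}(a). Choose a prime $q=m^{O(1)}$ exceeding $m^{14}$ and $q_0$. If $|\T|<q^6$, the claim is trivial for large $C$. Otherwise let $w$ be the largest odd integer with $q^{2w}\le|\T|$. Then $3\le w\le m$ and $q^{w+2}>|\T|^{1/2}$.

Let $\psi:\F_q^m\to\F_q^w$ be a uniformly random affine map. Its values at distinct points are pairwise independent. The number of preimages in $\T$ of a given point has mean at least $q^w$ and variance smaller than its mean. By Chebyshev's inequality, that number is zero with probability less than $q^{-w}$. We may therefore fix $\psi$ with $\psi(\T)=\F_q^w$.

For $a\in\{0,1\}^{\F_q}$, define
\[
\Phi_a(t)=\Bigl(\sum_{j=1}^wa_{\psi_j(t)}-\frac w2\Bigr)^2-\frac14.
\]
This is nonnegative because $w$ is odd. It is a linear combination of $1$ and the functions $[\psi_j(t)=z,\ \psi_{j'}(t)=z']$, with coefficients of total absolute value $m^{O(1)}$. Proposition~\ref{prop:transfer} and Remark~\ref{rmk:mod} give a polytope $Q$ with $m^{O(1)}$ facets and bilinear functions $0\le F_a\le m^{O(1)}\Lambda$ with $F_a(x^t,y^t)=\Phi_a(t)$.

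Since $\psi$ maps $\T$ onto $\F_q^w$, the matrix $(\Phi_a(t)+1/8)$ contains the transpose of $w^2A_q^\varphi$. Its psd rank is thus at least $q^{w/8-1}\ge|\T|^{1/16}/q^2$. Lemma~\ref{lem:factor} with $\xi=1/8$ completes the proof.
\end{proof}

The polynomial losses disappear when we ask only whether compact formulations exist. The next statement follows from Proposition~\ref{prop:upper}, Theorem~\ref{thm:sdp}, and $\sxc_\eps\le\xc_\eps$.

\begin{corollary}\label{cor:dichotomy}
Let $P$ range over an arbitrary family of polytopes and $Q$ over all polytopes, with $m$ and $M$ facets respectively. The following are equivalent:
\[
N(P)\le m^{O(1)};\qquad\xc_0\Hull(P,Q)\le(mM)^{O(1)};\qquad\sxc_0\Hull(P,Q)\le(mM)^{O(1)}.
\]
With $\eps$ also ranging over $(0,1]$, the following are equivalent as well:
\[
N_\eps(P)\le\Bigl(\frac m\eps\Bigr)^{O(1)};\quad\xc_\eps\Hull(P,Q)\le\Bigl(\frac{mM}\eps\Bigr)^{O(1)};\quad\sxc_\eps\Hull(P,Q)\le\Bigl(\frac{mM}\eps\Bigr)^{O(1)}.
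\]
Here the exponents may depend on the family.
\end{corollary}

We finish with algorithms, which may adapt to the objective and need not construct a relaxation. Given the vertices of $P$, one can solve (DBP) with $N(P)$ linear programs. For simple $P$, the vertices can be listed in polynomial time per vertex \cite{avis}. To show that this is essentially optimal, we combine Lemma~\ref{lem:circuit} with hashing as in \cite{vv}.

\begin{theorem}\label{thm:algorithm}
There is a randomized polynomial-time algorithm that takes the inequalities of a rational polytope $P$ and a Boolean circuit $\Gamma$ with $d$ inputs, and returns an instance of (DBP) over this same $P$. If $\Gamma$ is unsatisfiable, the optimal value is $0$. If $\Gamma$ is satisfiable and $2^d\le N(P)$, the optimal value is $-1$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Cramer's rule gives values of $\sigma$ and $L$ of polynomial encoding length for Proposition~\ref{prop:exact}. Identify $\{\pm1\}^m$ with $\F_2^m$ and choose a uniformly random affine map $\psi:\F_2^m\to\F_2^d$. Apply Lemma~\ref{lem:circuit} to $\Gamma\circ\psi$, and return $Q_{\Gamma\circ\psi}$ with objective $-f_{\Gamma\circ\psi}$. The construction takes polynomial time.

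By parts (i) and (ii) of the lemma, the optimal value lies in $[-1,0]$, and it is $0$ if $\Gamma$ is unsatisfiable. Otherwise fix a satisfying assignment and let $Y$ count its preimages in $\T$. Then $\E Y\ge1$, and pairwise independence gives
\[
\Pr[Y>0]\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{\E Y}{1+\E Y}\ge\frac12.
\]
If $Y>0$, part (iii) shows that the value $-1$ is attained.
\end{proof}

The randomized strong exponential time hypothesis, which goes back to \cite{ip}, states the following. For each $\gamma>0$ there is a clause width for which no bounded-error algorithm decides satisfiability on $d$ variables in time $O(2^{(1-\gamma)d})$.

\begin{corollary}\label{cor:seth}
Let $P_1,P_2,\ldots$ be rational polytopes such that the inequalities of $P_d$ can be computed in time $2^{o(d)}$ and $2^d\le N(P_d)\le2^{d+o(d)}$. Under this hypothesis, for no $\gamma>0$ can (DBP) with $P=P_d$ be solved in time $N(P_d)^{1-\gamma}$ times a polynomial in the input length.
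\end{corollary}
\begin{proof}
Such an algorithm and two runs of the reduction in Theorem~\ref{thm:algorithm} would decide satisfiability, for every fixed clause width, in time $2^{(1-\gamma)d+o(d)}$.
\end{proof}

\begin{remark}
The function $c(x)=\min_y\,(-f_{\Gamma\circ\psi}(x,y))$ is concave, is given by a linear program of polynomial size, and takes values in $[-1,0]$ on $P$. So Corollary~\ref{cor:seth} also applies to (CM), even with additive error $1/3$. By duality, $-c(x)$ is the value of a minimization linear program whose right-hand side is affine in $x$. The corollary therefore applies as well to the worst-case recourse cost in two-stage robust optimization with uncertainty sets $P_d$.
\end{remark}

\section{Conclusions}

For each polytope $P$, the worst-case size of a linear convexification of (DBP) is determined, up to polynomial factors, by the number of vertices of $P$. For relaxations it is determined by the number of vertices of the best outer approximation. Algebraic constraints such as those in \cite{tawarmalani} can be valuable for particular partners $Q$ and particular objectives. However, there is no $P$ for which they, or any other linear constraints, give a superpolynomial saving in the description of the hull for all $Q$ of polynomial size.

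Three questions are left open. First, our lower bounds lose a polynomial factor in accuracy, so they say nothing about relaxations with constant relative error. Second, the exponent $1/16$ in Theorem~\ref{thm:sdp} has not been optimized, and we do not know whether it can be raised to $1$. Third, we fix $P$ and choose $Q$. It remains to decide whether the exact hull $\Hull(P,Q)$ can have a compact formulation when both polytopes are prescribed and both have exponentially many vertices. Proposition~\ref{prop:simple} rules this out when one of them is simple and the other is a box of sufficiently large polynomial dimension.

\begin{thebibliography}{99}
\small
\bibitem{alpp} G.~Aubrun, L.~Lami, C.~Palazuelos, and M.~Pl\'avala. Entangleability of cones. \emph{Geom. Funct. Anal.} 31, 2021.
\bibitem{amp} G.~Aubrun, A.~M\"uller-Hermes, and M.~Pl\'avala. Monogamy of entanglement between cones. arXiv:2206.11805.
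\bibitem{avis} D.~Avis and K.~Fukuda. A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. \emph{Discrete Comput. Geom.} 8, 1992.
\bibitem{balas} E.~Balas. \emph{Disjunctive Programming}. Springer, 2018.
\bibitem{beier} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{bfps} G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40, 2015.
\bibitem{fmptw} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.
\bibitem{gpt} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{grigoriev} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.
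\bibitem{hertrich} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.
\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{kw} V.~Kaibel and S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.} 53, 2015.
\bibitem{kellner} K.~Kellner and T.~Theobald. Sum of squares certificates for containment of $\mathcal H$-polytopes in $\mathcal V$-polytopes. \emph{SIAM J. Discrete Math.} 30, 2016.
\bibitem{ksz} M.~Kwan, L.~Sauermann, and Y.~Zhao. Extension complexity of low-dimensional polytopes. \emph{Trans. Amer. Math. Soc.} 375, 2022.
\bibitem{lrs} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC}, 2015. Full version: arXiv:1411.6317.
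\bibitem{marcucci} T.~Marcucci, J.~Umenberger, P.~A. Parrilo, and R.~Tedrake. Shortest paths in graphs of convex sets. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{mrc} R.~K. Martin, R.~L. Rardin, and B.~A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.} 38, 1990.
\bibitem{marx} D.~Marx. Can you beat treewidth? \emph{Theory Comput.} 6, 2010.
\bibitem{mvv} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.
\bibitem{nw} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.} 49, 1994.
\bibitem{pss} C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. \emph{Proc. FOCS}, 2008.
\bibitem{razborov} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.
\bibitem{rothvoss} T.~Rothvoss. The matching polytope has exponential extension complexity. \emph{J. ACM} 64, 2017.
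\bibitem{sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.
\bibitem{sherali} H.~D. Sherali and W.~P. Adams. \emph{A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems}. Kluwer, 1999.
\bibitem{tawarmalani} M.~Tawarmalani. New finite relaxation hierarchies for concavo-convex, disjoint bilinear programs, and facial disjunctions. arXiv:2405.11068.
\bibitem{vv} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{zhen} J.~Zhen, A.~Marandi, D.~de~Moor, D.~den~Hertog, and L.~Vandenberghe. Disjoint bilinear optimization: a two-stage robust optimization perspective. \emph{INFORMS J. Comput.} 34, 2022.
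\end{thebibliography}

\end{document}
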